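\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Err}{\mathrm{Err}}

\title{A Short Proof of Neighborhood Optimality for\\ Differentially Private Conjunctive Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dong and Yi proved that the result size of any full conjunctive query can be released under differential privacy, in polynomial time, with an error that is optimal up to a constant factor over a neighborhood of constant radius. We give a short, self-contained proof of their theorem. It uses a closed-form noise scale whose smoothness follows from one union bound, with or without self-joins.
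\end{abstract}

\section{Introduction}
\label{sec:intro}

Counting the results of a query is a basic task in \textit{differential privacy (DP)}. Given a query $q$ and a database instance $\I$, the goal is to publish an estimate of $|q(\I)|$ that reveals little about any one tuple. Let $d(\I,\I')$ be the least number of insertions, deletions, and substitutions of private tuples that lead from $\I$ to $\I'$, and call two instances \textit{neighbors} if their distance is $1$. A real-valued randomized mechanism $\M$ is \textit{$\varepsilon$-DP} \cite{DMNS06} if
\begin{equation}
\label{eq:dp}
\Pr[\M(\I)\in A]\le e^{\varepsilon}\Pr[\M(\I')\in A]
\end{equation}
for all neighbors $\I,\I'$ and all measurable $A\subseteq\mathbb{R}$. This is the strict DP policy of \cite{DY22}. Accuracy is measured by
\[
\Err(\M,\I)=\sqrt{\mathsf{E}\big[(\M(\I)-|q(\I)|)^2\big]}.
\]
As in \cite{DY22}, we treat $q$ and $\varepsilon>0$ as constants, and write $N$ for the number of tuples in $\I$.

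\subsection{Neighborhood-optimal DP Mechanisms}

When $q$ contains a join, one tuple may take part in arbitrarily many results, so the amount of noise has to depend on the instance. One cannot hope to match every competitor on every instance, because a competitor may hard-wire the answer for one of them. The following benchmark asks the competitor to be accurate on nearby instances as well.

\begin{definition}[\cite{AD20,DY22}]
An $\varepsilon$-DP mechanism $\M$ is \emph{$(r,c)$-neighborhood optimal} if, whenever $\I$ is an instance and $\M'$ is an $\varepsilon$-DP mechanism, some $\I'$ with $d(\I,\I')\le r$ satisfies $\Err(\M,\I)\le c\cdot\Err(\M',\I')$.
\end{definition}

The competitor $\M'$ may be biased and may take unlimited time. When $r$ and $c$ depend only on $q$ and $\varepsilon$, we call $\M$ \textit{$O(1)$-neighborhood optimal}.

\subsection{A DP Mechanism for Full CQs}

We prove the main theorem of Dong and Yi \cite[Theorem 1.1]{DY22} on full conjunctive queries (CQs), with explicit constants. Self-joins and public relations are both allowed.

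\begin{theorem}
\label{th:main}
For every full CQ $q$ and every $\varepsilon>0$, some $\varepsilon$-DP mechanism is $O(1)$-neighborhood optimal and runs in $\mathrm{poly}(N)$ time. If $q$ has $p\ge 1$ private atoms, the mechanism is unbiased and $(r,c)$-neighborhood optimal with
\[
r=p,\qquad c=(1+e^{\varepsilon/2})\,\big(p\,(1+11/\varepsilon)\big)^{p}.
\]
\end{theorem}

The proof in \cite{DY22} goes through smooth sensitivity. It bounds the local sensitivity at every distance $k$, for every way of distributing $k$ changes among the relations, and takes a discounted maximum over $k$ to obtain the \textit{residual sensitivity} $RS(\cdot)$. It then lifts three results of \cite{DY21} to self-joins, limits the range of $k$, shows that smooth sensitivity is a neighborhood lower bound by controlling growth in $k$, and compares the two sensitivities.

Our proof never considers distance $k$. For a set $E$ of private atoms, let $\Delta_E(\I)$ be the largest number of results obtainable by pinning each atom of $E$ to one tuple of our choice. Changing one tuple moves $\Delta_E$ by at most a sum of $p$ such quantities, each with one more atom pinned. If every pinned atom earns a weight $\lambda\gg p$, this change is small compared with
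\[
S(\I)=\max_{E\ne\emptyset}\lambda^{|E|}\Delta_E(\I).
\]
So $S(\cdot)$ is smooth as it stands, and the case $E=\emptyset$ of the same estimate bounds the change in $|q(\I)|$ (Lemma~\ref{lm:smooth}). Noise of scale $S(\I)$ is therefore private (Lemma~\ref{lm:private}). In the other direction, inserting the pinned tuples shows that each $\Delta_E(\I)$ with $E\neq\emptyset$ is a neighborhood lower bound (Lemma~\ref{lm:lower}). These three lemmas use no outside results, and $S(\I)$ is computed by a constant number of group-by queries.

Section~\ref{sec:pred}, which is not needed for Theorem~\ref{th:main}, shows that the same lemmas cover CQs with predicates \cite[Theorem 1.2]{DY22}.

\subsection{Related Work}

Calibrating heavy-tailed noise to a smooth upper bound on the local sensitivity is the idea of Nissim, Raskhodnikova, and Smith \cite{NRS07}. Lemma~\ref{lm:private} is an instance of their method, with a density chosen so that privacy can be checked in one line. Tails of the same form appear in the PolyPlace distribution of Hlad\'ik and T\v{e}tek \cite{HT24}.

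The closest work is that of Dong and Yi \cite{DY21,DY22}, and we borrow from it. Our $\Delta_E$ is their maximum boundary multiplicity $T_{\bar E}$. For queries without self-joins, inequality \eqref{eq:union} below follows from their bound on the sensitivity of $T_{\bar E}$. The two instances in Lemma~\ref{lm:lower} are essentially those of \cite[Lemma 4.5]{DY22}, and we apply the standard two-point argument to them (see \cite{Vad17}). What is new is the scale $S(\cdot)$ and its direct smoothness proof, which make the intermediate sensitivity measures and the separate treatment of self-joins unnecessary. For $\varepsilon\le1$, both proofs give a ratio of the form $(O(p/\varepsilon))^p$. The radius stated in \cite{DY22} is of order $(p/\varepsilon)\log(p/\varepsilon)$, although radius $p$ can also be extracted from the lemmas there. Recent applications such as \cite{SCR26} still define $RS(\cdot)$ through distance vectors, and we know of no other proof of the theorem.

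For subgraph counting, Karwa et al.\ \cite{KRSY11} and Nguyen et al.\ \cite{NHSV23} use higher-order local sensitivities, each of which controls the change in the previous one; see also \cite{CBP26}. These are analogues of the $\Delta_E$. In that line of work they are estimated privately, one order at a time, which yields $(\varepsilon,\delta)$-DP. We combine all orders into one deterministic quantity and obtain pure DP.

\section{Preliminaries}

\subsection{Conjunctive Queries}

A \textit{full CQ} is a join of $n$ \textit{atoms},
\[
q=R_1(\x_1)\Join\cdots\Join R_n(\x_n),
\]
in which a relation name may occur several times. Let $[n]=\{1,\dots,n\}$. We tag every tuple with the name of its relation, so that an instance is just a finite set of tuples. A \textit{valuation} $v$ assigns to each variable of $q$ a value in its (nonempty) domain, and turns atom $i$ into the tuple $v_i:=R_i(v(\x_i))$. In this notation,
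\[
q(\I)=\{v: v_i\in\I\text{ for all }i\in[n]\}.
\]
With self-joins, $v_i=v_j$ may happen for $i\ne j$, and all arguments below allow this.

\subsection{Private Relations}

Each relation is either public or private, and only tuples of private relations can be changed. Let $P\subseteq[n]$ index the atoms over private relations, and let $p=|P|$. We assume $p\ge1$, since otherwise the exact count can be released. Note that if $\I$ and $\I'$ are neighbors, then $\I\setminus\I'$ is empty or consists of one private tuple. This holds for insertions, deletions, and substitutions alike.

\section{A Closed-form Sensitivity for Full CQs}
\label{sec:upper}

\subsection{Pinned Queries}

For $E\subseteq P$ and a valuation $u$, we pin the atoms in $E$ to the tuples given by $u$, which need not belong to $\I$, and evaluate the other atoms on $\I$:
\begin{align*}
Q_E(\I,u)&=\{v: v_i=u_i\text{ for all }i\in E,\ \ v_i\in\I\text{ for all }i\in[n]\setminus E\},\\
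\Delta_E(\I)&=\max_u|Q_E(\I,u)|.
\end{align*}
A valuation $v$ is determined by $v_1,\dots,v_n$, so $|Q_E(\I,u)|\le (N+1)^{n}$ and the maximum is attained. Also $\Delta_\emptyset(\I)=|q(\I)|$. Set
\begin{equation}
\label{eq:S}
\beta=\frac{\varepsilon}{11},\qquad \lambda=p\Big(1+\frac1\beta\Big),\qquad
S(\I)=\max_{\emptyset\ne E\subseteq P}\lambda^{|E|}\Delta_E(\I).
\end{equation}

\begin{example}
Let $q=\mathtt{Edge}(x_1,x_2)\Join\mathtt{Edge}(x_2,x_3)\Join\mathtt{Edge}(x_1,x_3)$, with $\mathtt{Edge}$ private. Pinning two or three atoms fixes every variable. Hence $S(\I)=\max\{\lambda a,\lambda^3\}$, where $a=\max_i\Delta_{\{i\}}(\I)$ is the largest number of ways to complete a pinned edge to the pattern.
\end{example}

\subsection{Smoothness of \texorpdfstring{$S(\cdot)$}{S}}

\begin{lemma}
\label{lm:smooth}
For any neighbors $\I,\I'$, both $\big||q(\I)|-|q(\I')|\big|$ and $|S(\I)-S(\I')|$ are at most $\beta\min\{S(\I),S(\I')\}$.
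\end{lemma}

\begin{proof}
Fix $E\subseteq P$, possibly empty, and let $u$ attain $\Delta_E(\I)$. Every $v\in Q_E(\I,u)\setminus Q_E(\I',u)$ has $v_i\in\I\setminus\I'$ for some $i\in P\setminus E$. Since $\I\setminus\I'$ has at most one tuple, the valuations that do so for a given $i$ agree on all atoms in $E\cup\{i\}$. They map the remaining atoms into $\I$, so there are at most $\Delta_{E\cup\{i\}}(\I)$ of them. Thus
\begin{equation}
\label{eq:union}
\Delta_E(\I)-\Delta_E(\I')\le\sum_{i\in P\setminus E}\Delta_{E\cup\{i\}}(\I).
\end{equation}
By \eqref{eq:S}, each term on the right is at most $S(\I)/\lambda^{|E|+1}$. Therefore
\[
\lambda^{|E|}\Delta_E(\I)-\lambda^{|E|}\Delta_E(\I')\le\frac p\lambda\,S(\I)=\frac{\beta}{1+\beta}\,S(\I).
\]
For $E=\emptyset$, the left side is $|q(\I)|-|q(\I')|$. For an $E$ attaining $S(\I)$, it is at least $S(\I)-S(\I')$. The same holds with $\I$ and $\I'$ exchanged, so both differences in the lemma are at most $\frac{\beta}{1+\beta}m$, where $m=\max\{S(\I),S(\I')\}$. In particular $\min\{S(\I),S(\I')\}\ge m-\frac{\beta}{1+\beta}m=\frac{m}{1+\beta}$, and the lemma follows.
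\end{proof}

\subsection{The Mechanism}

Let $Z$ have density $\frac32(1+|z|)^{-4}$ on $\mathbb{R}$. Equivalently, $Z=\pm(U^{-1/3}-1)$, where $U$ is uniform on $(0,1)$ and the sign is an independent fair coin. Then $\mathsf{E}[Z^2]=\mathsf{E}[U^{-2/3}]-2\,\mathsf{E}[U^{-1/3}]+1=3-3+1=1$ and $\mathsf{E}[Z]=0$. Our mechanism is
\begin{equation}
\label{eq:M}
\M(\I)=|q(\I)|+S(\I)\cdot Z.
\end{equation}
It is unbiased, and $\Err(\M,\I)=S(\I)$.

\begin{lemma}
\label{lm:private}
$\M$ is $\varepsilon$-DP.
\end{lemma}

\begin{proof}
For neighbors $\I,\I'$, write $f=|q(\I)|$, $f'=|q(\I')|$, $s=S(\I)$, and $s'=S(\I')$. If $\min\{s,s'\}=0$, Lemma~\ref{lm:smooth} gives $s=s'=0$ and $f=f'$, so the two outputs are the same constant. Otherwise $\M(\I)$ has density $\frac32 s^3(s+|y-f|)^{-4}$ at $y$, and similarly for $\M(\I')$. By Lemma~\ref{lm:smooth}, $s\le(1+\beta)s'$ and $s'+|y-f'|\le s+|y-f|+2\beta s$. So the ratio of the two densities is
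\[
\Big(\frac{s}{s'}\Big)^3\Big(\frac{s'+|y-f'|}{s+|y-f|}\Big)^4\le(1+\beta)^3(1+2\beta)^4\le e^{11\beta}=e^\varepsilon.\qedhere
\]
\end{proof}

\subsection{Computing \texorpdfstring{$S(\cdot)$}{S}}
\label{sec:compute}

Pinning the atoms in $E$ just fixes their variables. To find $\Delta_E(\I)$, we therefore evaluate the join of the atoms outside $E$, group its rows by the variables it shares with the atoms in $E$, and return the size of the largest group. The answer is $0$ if there are no rows, and the join of no atoms has one empty row. There are $2^p$ sets $E$, so plain enumeration and sorting give $|q(\I)|$ and $S(\I)$ in $O(N^n\log N)$ time. As in \cite{NRS07,DY22}, we count arithmetic on reals and drawing the noise as unit-cost operations.

\paragraph{Remark}
These group-by queries are the ones that $RS(\cdot)$ also evaluates, so the faster evaluation methods used in \cite{DY22} apply to $S(\cdot)$ too.

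\section{Neighborhood Optimality}
\label{sec:lower}

\subsection{A Neighborhood Lower Bound}

\begin{lemma}
\label{lm:lower}
For any instance $\I$, any nonempty $E\subseteq P$, and any $\varepsilon$-DP mechanism $\M'$, there is an $\I'$ with $d(\I,\I')\le|E|$ and
\[
\Delta_E(\I)\le(1+e^{\varepsilon/2})\,\Err(\M',\I').
\]
\end{lemma}

\begin{proof}
Let $u$ attain $\Delta_E(\I)$, let $B=\{u_i:i\in E\}$ be the set of pinned tuples, and pick any $t\in B$. The instances $\J=\I\cup B$ and $\J'=\J\setminus\{t\}$ are neighbors. Each differs from $\I$ only in tuples of $B$, which are private, so each is within distance $|E|$ of $\I$. Every valuation in $Q_E(\I,u)$ belongs to $q(\J)$ and uses $t$, so it does not belong to $q(\J')$. As $q(\J')\subseteq q(\J)$, we get $\Delta_E(\I)\le|q(\J)|-|q(\J')|$.

Write $\|X\|=\sqrt{\mathsf{E}[X^2]}$. Integrating \eqref{eq:dp} gives $\mathsf{E}[g(\M'(\J))]\le e^\varepsilon\,\mathsf{E}[g(\M'(\J'))]$ for every measurable $g\ge0$. By the triangle inequality and this bound with $g(y)=(y-|q(\J')|)^2$,
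\begin{align*}
|q(\J)|-|q(\J')|&\le\big\|\M'(\J)-|q(\J)|\big\|+\big\|\M'(\J)-|q(\J')|\big\|\\
&\le\Err(\M',\J)+e^{\varepsilon/2}\,\Err(\M',\J').
\end{align*}
Take $\I'$ to be whichever of $\J,\J'$ has the larger error.
\end{proof}

\subsection{Optimality of \texorpdfstring{$S(\cdot)$}{S}}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The mechanism \eqref{eq:M} is unbiased, is $\varepsilon$-DP by Lemma~\ref{lm:private}, and runs in polynomial time by Section~\ref{sec:compute}. Given $\I$ and $\M'$, apply Lemma~\ref{lm:lower} to an $E$ attaining $S(\I)$. Since $|E|\le p$ and $\lambda\ge1$, we obtain an $\I'$ with $d(\I,\I')\le p$ and
\[
\Err(\M,\I)=\lambda^{|E|}\Delta_E(\I)\le\lambda^p(1+e^{\varepsilon/2})\,\Err(\M',\I').\qedhere
\]
\end{proof}

\paragraph{Remark}
The flat-neighborhood argument of \cite{DY22} shows that the radius $p$ cannot be lowered in general. Take $q=R_1(x_1)\Join\cdots\Join R_p(x_p)$, with distinct private relations over infinite domains. The count is $0$ within distance $p-1$ of the empty instance. To compete with the constant $0$, a $(p-1,c)$-neighborhood optimal mechanism must output $0$ almost surely on the empty instance, and hence, by \eqref{eq:dp}, on every instance. On an instance with $K$ tuples per relation its error is then $K^p$, while the constant mechanism $K^p$ has error $O(K^{p-1})$ throughout the $(p-1)$-neighborhood. No constant $c$ works for all $K$.

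\section{CQs with Predicates}
\label{sec:pred}

Now let $q$ carry finitely many computable predicates on its variables, and let $q(\I)$ keep only the valuations that satisfy all of them. We impose the same restriction on the valuations $v$ in $Q_E(\I,u)$, and define $\Delta_E$, $S$, and $\M$ as before. Following \cite{DY22}, we assume that for every set $\z$ of variables, satisfiability is decidable for finite conjunctions of copies of the predicates, where in each copy the variables outside $\z$ are replaced by constants.

\begin{theorem}[{\cite[Theorem 1.2]{DY22}}]
For a full CQ with such predicates, $\M$ is computable, $\varepsilon$-DP, and $(r,c)$-neighborhood optimal for the $r$ and $c$ of Theorem~\ref{th:main}. If every predicate is $\ne$, $<$, or $\le$ over the integers, then $\M$ runs in $\mathrm{poly}(N)$ time.
\end{theorem}

\begin{proof}
Whether a valuation satisfies the predicates does not depend on the instance, so the proofs of Lemmas~\ref{lm:smooth}, \ref{lm:private}, and \ref{lm:lower} apply unchanged. It remains to compute $\Delta_E(\I)$, for which we use the methods of \cite[Section 5]{DY22}.

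Form the groups of Section~\ref{sec:compute}, ignoring the predicates, and let $\z$ be the set of variables that occur in no atom outside $E$. Then $\Delta_E(\I)$ is the largest number of rows in one group that all satisfy the predicates under a common assignment $w$ to $\z$. For a given set of rows, the existence of $w$ is decidable by assumption, so we can try every subset of every group.

For the second claim, disregard the variables of $\z$ that occur in no predicate, and let $A$ consist of $0$ and the integers occurring in $\I$ or $q$. All that matters about $w$ is how its values compare with one another and with the elements of $A$. In each maximal interval of $\mathbb{Z}\setminus A$, move the distinct values of $w$, keeping their order, to consecutive positions at an end adjacent to $A$. This preserves every comparison and puts every value within $|\z|$ of $A$. So it suffices to try $O(N^{|\z|})$ assignments $w$ and count the satisfying rows in each group.
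\end{proof}

\section{Open Problems}

The radius in Theorem~\ref{th:main} is best possible in general, but we have made no attempt to optimize the ratio. For a fixed query it grows like $\varepsilon^{-p}$ as $\varepsilon\to0$, both here and in \cite{DY22}. We do not know the best dependence on $\varepsilon$ that is achievable at radius $p$.

\begin{thebibliography}{99}

\bibitem{AD20}
H.~Asi and J.~C. Duchi.
Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms.
In \textit{NeurIPS}, 2020.

\bibitem{CBP26}
X.~Chen, R.~Bai, and P.~Peng.
Differentially private range subgraph counting.
arXiv:2606.08179, 2026.

\bibitem{DY21}
W.~Dong and K.~Yi.
Residual sensitivity for differentially private multi-way joins.
In \textit{SIGMOD}, 2021.

\bibitem{DY22}
W.~Dong and K.~Yi.
A nearly instance-optimal differentially private mechanism for conjunctive queries.
In \textit{PODS}, 2022. Statement numbers refer to arXiv:2105.05443.

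\bibitem{DMNS06}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith.
Calibrating noise to sensitivity in private data analysis.
In \textit{TCC}, 2006.

\bibitem{HT24}
R.~Hlad\'ik and J.~T\v{e}tek.
Smooth sensitivity revisited: Towards optimality.
arXiv:2407.05067, 2024.

\bibitem{KRSY11}
V.~Karwa, S.~Raskhodnikova, A.~Smith, and G.~Yaroslavtsev.
Private analysis of graph structure.
\textit{PVLDB}, 4(11), 2011.

\bibitem{NHSV23}
D.~Nguyen, M.~Halappanavar, V.~Srinivasan, and A.~Vullikanti.
Faster approximate subgraph counts with privacy.
In \textit{NeurIPS}, 2023.

\bibitem{NRS07}
K.~Nissim, S.~Raskhodnikova, and A.~Smith.
Smooth sensitivity and sampling in private data analysis.
In \textit{STOC}, 2007.

\bibitem{SCR26}
M.~Sadia, A.~Chen, and A.~Roy Chowdhury.
PIMENTO: A privacy framework for querying text.
arXiv:2609.14745, 2026.

\bibitem{Vad17}
S.~Vadhan.
The complexity of differential privacy.
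In \textit{Tutorials on the Foundations of Cryptography}, pages 347--450. Springer, 2017.

\end{thebibliography}
\end{document}
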